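# Finite-Rate Feedback for Unstable Gaussian Channels with Memory: Exponents of the Capacity Loss & a Threshold at Twice the Data-Rate Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback capacity of a Gaussian linear channel with output memory and quadratic cost presupposes that real numbers are fed back. This paper determines the exponent of the capacity lost when the feedback link has a finite rate $R_f$. The channels are time-invariant and unstable, with finite memory, a square invertible input matrix and a stabilizing Riccati solution. Codes are required to stabilize them. Let $h$ be the sum of the logarithms of the moduli of the unstable eigenvalues.

For MIMO channels and any average rate $R_f>h$, the loss at power $\kappa\to\infty$ is $\kappa^{-\max\{1,\,R_f/h-1\}+o(1)}$. For scalar unit-memory channels with a fixed feedback alphabet of size $e^{R_f}>e^h$, it is $\kappa^{-\max\{1,\,R_f/(2h)\}+o(1)}$. Both exponents change regime at twice the rate needed for stabilization. For scalar unit-memory channels at a fixed power with positive feedback capacity, outside a discrete set of powers, the loss is $e^{-(2\ell_0+o(1))R_f}$ as the average rate grows, for an explicit integer $\ell_0$. The converses cover arbitrary nonlinear codes.

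## I. Introduction

Charalambous, Kourtellaris and Loyka [1] studied the channel

$$B_i=\sum_{j=1}^M C_jB_{i-j}+DA_i+V_i \tag{1}$$

with a quadratic cost on inputs and outputs. Its feedback capacity $\mathsf C(\kappa)$ is attained by adding a Gaussian innovations process to the optimal Linear-Quadratic-Gaussian (LQG) control. The control term needs the past outputs exactly, and an unstable channel cannot be stabilized without feedback.

This paper asks how much capacity is lost when only finitely many feedback bits are available.

### A. Contributions

Under Assumption II.1, which includes invertibility of $D$, and for codes that stabilize the channel, the exact exponent of the loss is found in three regimes:

i) high power and a fixed average feedback rate $R_f>h$, for unstable MIMO channels (Theorem III.1);

ii) high power and a fixed feedback alphabet of size greater than $e^h$, for unstable scalar unit-memory channels (Theorem III.2);

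iii) fixed power and high average feedback rate, for the same scalar channels, apart from a discrete set of powers (Theorem III.3).

### B. Literature Review

Chen and Gündüz [2] put the capacity of [1] in closed form and considered noisy observations. Rips and Sabag [3] and Jahangiri and Talebi [4] characterized the capacity of partially observed systems by convex programs. None of these works limits the feedback rate.

When no message is sent, $h$ is the threshold rate for stabilization [5], and the tradeoff between rate and cost is studied in [6], [7]. On the memoryless Gaussian channel, rate-limited feedback affects reliability [8] but not capacity. The author knows of no earlier capacity result for (1) with finite-rate feedback.

Several tools are borrowed. Imitating a feedback-optimal output law by correlated open-loop inputs is the idea of Permuter, Asnani and Weissman [9]. Reducing the feedback modulo a lattice appears in [10], and zooming quantizers in [11], [5]. Bounding volumes through polynomial approximation follows Yomdin [12]. Inequality (14) is a finite-horizon relative of Bode's integral; compare [13].

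### C. Discussion of Methodology and Main Results

**1) The threshold $2h$.** In pure control of an unstable scalar plant, each finite rate forces a positive excess cost [6]. Since $\mathsf C'(\kappa)$ is of order $1/\kappa$, one expects a capacity loss of order $1/\kappa$. This gives the right exponent only up to $R_f=2h$.

The following heuristic for a scalar channel explains why. By correlating its inputs, the encoder can go without feedback for about $L=h^{-1}\log\sqrt\kappa$ steps at no loss. During that time the noise creates an uncertainty $e^{hL}$ in the state. The next quantization error is then amplified by another factor $e^{hL}$. Keeping the amplified error below $\epsilon$ takes $2hL+\log(1/\epsilon)$ nats every $L$ steps. Above rate $2h$, therefore, $\epsilon$ decays as a power of $\kappa$.

**2) The converse.** In a nearly optimal code, the receiver's prediction of the next input is close to the LQG control. When the feedback symbols are frozen, that prediction is an analytic function of the outputs, and it can stay close to the control only on a thin set. Many feedback strings are then needed to cover the noise space.

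**3) Application example.** Consider the scalar example of [1], with unit gain, unit noise variance, cost $A_i^2$ and $|C|>1$. Here $\mathsf C(\kappa)=\frac12\log(1+\kappa)-\log|C|$. With one feedback bit per channel use, the loss is

$$\kappa^{-1+o(1)}\quad\text{if }\sqrt2\le|C|<2,\qquad \kappa^{-1/(2\log_2|C|)+o(1)}\quad\text{if }1<|C|<\sqrt2 .$$

## II. Channel Model and Codes with Finite-Rate Feedback

Logarithms are natural, $|x|_H^2=x^THx$, and $\|\cdot\|$ is the operator norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\pi_m=\sigma_1\cdots\sigma_m$. The standard Gaussian density is $\phi$. The constant $c$ may change from line to line. In Lemmas IV.2 and V.1 it depends only on the channel and the cost. Elsewhere it may also depend on parameters that are held fixed.

In (1), the initial outputs are zero and the $V_i\in\mathbb R^p$ are i.i.d. $N(0,K_V)$. The state is $X_i=(B_{i-1},\dots,B_{i-M})\in\mathbb R^d$, and the cost at time $i$ is $|A_i|_R^2+|X_i|_Q^2$.

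**Assumption II.1.** (a) $D$ is square and invertible, $K_V\succ0$, $R\succ0$ and $Q\succeq0$. A change of coordinates then gives $D=K_V=I$ and

$$X_{i+1}=CX_i+GY_i,\qquad Y_i=A_i+V_i,\qquad X_0=0, \tag{2}$$

where $(C,G)$ is the controllable companion pair of (1). Observing $B^i$ is equivalent to observing $Y^i$.

(b) The Riccati equation

$$P=C^TPC+Q-\Gamma^TH\Gamma,\qquad H=R+G^TPG,\qquad \Gamma=-H^{-1}G^TPC,$$

has a solution $P\succeq0$ for which $C+G\Gamma$ has spectral radius less than one.

Let $u$ be the number of eigenvalues of $C$ of modulus greater than one, and let $h$ be the sum of the logarithms of their moduli. The channel is *unstable* if $h>0$. It is *scalar* if $p=M=1$.

**Definition II.1 (Codes).** A code of length $n$ has a uniform message $W$, finite alphabets $\mathcal F_i$ fixed in advance, measurable maps

$$F_i=\varphi_i(Y^{i-1})\in\mathcal F_i,\qquad A_i=g_i(W,F^i),\qquad 0\le i<n,$$

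and a decoder acting on $Y^{n-1}$. The capacity $\mathsf C(\kappa,R_f)$ is the supremum of the rates of code sequences with vanishing error probability and

$$\limsup\frac1n\sum_i\log|\mathcal F_i|\le R_f,\qquad \limsup\frac1n\sum_i\mathbf E\big(|A_i|_R^2+|X_i|_Q^2\big)\le\kappa,\qquad \frac{\mathbf E|X_n|^2}{n}\to0 .$$

It is $-\infty$ if no such sequence exists. The capacity $\mathsf C_q(\kappa)$ is defined in the same way with $|\mathcal F_i|=q$ for all $i$.

The condition on $X_n$ enforces stabilization even when $Q=0$.

Put $\kappa_{\min}=\operatorname{tr}(G^TPG)$. Completing squares gives

$$\sum_{i<n}\mathbf E\big(|A_i|_R^2+|X_i|_Q^2\big)+\mathbf E|X_n|_P^2=n\kappa_{\min}+\sum_{i<n}\mathbf E|A_i-\Gamma X_i|_H^2. \tag{3}$$

For $\kappa>\kappa_{\min}$, the feedback capacity formula of [1] reads

$$\mathsf C(\kappa)=\max\Big\{\tfrac12\log\det(I+K):\ K\succeq0,\ \operatorname{tr}(HK)\le\kappa-\kappa_{\min}\Big\}. \tag{4}$$

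Only this formula is used below. Let $K^*$ be the maximizer, $s>0$ the Lagrange multiplier, and $\Sigma=I+K^*$. For large $\kappa$, water-filling gives

$$\Sigma=(2sH)^{-1},\qquad s=\frac{p}{2(\kappa-\kappa_{\min}+\operatorname{tr}H)}. \tag{5}$$

The capacity losses are

$$\Delta(\kappa,R_f)=\mathsf C(\kappa)-\mathsf C(\kappa,R_f),\qquad \Delta_q(\kappa)=\mathsf C(\kappa)-\mathsf C_q(\kappa).$$

Finally, $T_\ell$ is the matrix of the map $(y_i)_{i<\ell}\mapsto(y_i-\Gamma x_i)_{i<\ell}$, where $x$ follows (2). It is block lower triangular, with diagonal blocks $I$ and blocks $-\Gamma C^{i-j-1}G$ for $i>j$.

## III. Characterizations of the Capacity Loss

Assumption II.1 is in force throughout.

**Theorem III.1 (High power, average feedback rate).** For an unstable channel and $R_f>h$,

$$\lim_{\kappa\to\infty}\frac{-\log\Delta(\kappa,R_f)}{\log\kappa}=\max\Big\{1,\ \frac{R_f}{h}-1\Big\}.$$

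**Theorem III.2 (High power, fixed feedback alphabet).** For a scalar channel and an integer $q>|C|>1$,

$$\lim_{\kappa\to\infty}\frac{-\log\Delta_q(\kappa)}{\log\kappa}=\max\Big\{1,\ \frac{\log q}{2\log|C|}\Big\}.$$

**Theorem III.3 (Fixed power, high feedback rate).** For an unstable scalar channel, let $\kappa>\kappa_{\min}$ satisfy $\log\|T_{\ell_0}\|<\mathsf C(\kappa)<\log\|T_{\ell_0+1}\|$. Then

$$\lim_{R_f\to\infty}\frac{-\log\Delta(\kappa,R_f)}{R_f}=2\ell_0 .$$

In particular, no finite feedback rate attains $\mathsf C(\kappa)$.

**Remark III.1.** Since $\|T_1\|=1$ and $\|T_\ell\|$ increases to infinity, Theorem III.3 covers every $\kappa>\kappa_{\min}$ outside a discrete set. In the example of Section I-C, $\|T_2\|=|C|<\|T_3\|$. The exponent is therefore $2$ for $C^2<1+\kappa<C^4$, and it jumps to $4$ as $1+\kappa$ passes $C^4$.

The converse parts are proved in Section IV and the direct parts in Section V. The high-power proofs use the notation

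$$\lambda=\sqrt\kappa,\qquad L=h^{-1}\log\lambda,\qquad r=R_f/h,$$

with $R_f=\log q$ in Theorem III.2.

## IV. Converse Parts

### A. Windows and Frozen Feedback

For any code define

$$\bar A_i=\mathbf E[A_i\mid Y^{i-1}],\qquad Z_i=A_i-\bar A_i,\qquad K_i=\mathbf E Z_iZ_i^T,\qquad e_i=\bar A_i-\Gamma X_i .$$

For $K\succeq0$ let

$$\mathcal D(K)=\mathsf C(\kappa)-\tfrac12\log\det(I+K)+s\operatorname{tr}H(K-K^*).$$

This function is nonnegative and strictly convex, and it vanishes only at $K^*$.

A *window* is a set of times $\mathcal I=\{t,\dots,t+\ell-1\}$. Given $Y^{t-1}$, the number of possible feedback strings in it is at most $\mathsf N=\prod_{i=t+1}^{t+\ell-1}|\mathcal F_i|$.

**Lemma IV.1 (Choice of a window).** Let $\Delta'>\Delta(\kappa,R_f)$ and $\ell\ge2$. Some code has a window of length $\ell$ with

$$\mathsf N\le e^{(\ell-1)R_f+1},\qquad \sum_{i\in\mathcal I}\big(\mathcal D(K_i)+s\,\mathbf E|e_i|_H^2\big)\le\ell(\ell R_f+1)\Delta'. \tag{6}$$

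If $\Delta'>\Delta_q(\kappa)$, the same holds with $R_f=\log q$ and all alphabets of size $q$.

*Proof.* Since $Y_i-\bar A_i=Z_i+V_i$, the Gaussian entropy bound gives $I(W;Y^{n-1})\le\frac12\sum_i\log\det(I+K_i)$. Orthogonality gives $\mathbf E|A_i-\Gamma X_i|_H^2=\operatorname{tr}HK_i+\mathbf E|e_i|_H^2$. Write $\gamma_i\ge0$ for the summand in (6). By (3),

$$\sum_{i<n}\gamma_i\le n\mathsf C(\kappa)-I(W;Y^{n-1})+o(n).$$

By Fano's inequality, some admissible code sequence has $\limsup\frac1n\sum_i\gamma_i<\Delta'$. For large $n$, the average over windows of $\log\mathsf N+(\ell\Delta')^{-1}\sum_{\mathcal I}\gamma_i$ is then below $(\ell-1)R_f+1$. Any window that does not exceed the average satisfies (6). ∎

For a fixed feedback string $f$, define the real-analytic function

$$\bar A_i(y;f)=\frac{\sum_w g_i(w,f^i)\prod_{j<i}\phi(y_j-g_j(w,f^j))}{\sum_w\prod_{j<i}\phi(y_j-g_j(w,f^j))},$$

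and put $e_i(y;f)=\bar A_i(y;f)-\Gamma x_i(y)$. Bayes' rule gives $\bar A_i=\bar A_i(Y;F)$. For an increment $z$ supported on the window, it also gives

$$\bar A_i(Y+z;F)-\bar A_i(Y;F)=\frac{\mathbf E[Z_i(e^{-\chi_i}-1)\mid Y^{i-1}]}{\mathbf E[e^{-\chi_i}\mid Y^{i-1}]},\qquad \chi_i=\sum_{t\le j<i}z_j^TV_j. \tag{7}$$

Let $\Xi$ be the Jacobian of $(e_i(y;f))_{i\in\mathcal I}$ with respect to $(y_j)_{j\in\mathcal I}$, evaluated at $(Y;F)$. By (7),

$$\Xi=T_\ell-\Phi, \tag{8}$$

where $\Phi$ is block lower triangular, with $\Phi_{ii}=I$ and $\Phi_{ij}=\mathbf E[Z_iV_j^T\mid Y^{i-1}]$ for $i>j$. The Jacobian of a subwindow is the corresponding submatrix of $\Xi$.

**Lemma IV.2 (Counting feedback strings).** Suppose a window of length $\ell\ge2$ has $\sum_{\mathcal I}\operatorname{tr}K_i\le S^2$ and $\sum_{\mathcal I}\mathbf E|e_i|^2\le\epsilon^2$, where $0<\epsilon\le1\le S$. For $m\ge1$ and $0<\eta<1$, with probability at least $1-4\eta^2$,

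$$\|\Phi\|\le\Theta S,\qquad \pi_m(\Xi)\le\Theta\,\mathsf N\epsilon^m,\qquad\text{where }\ \Theta=\Big(\frac\ell\eta\log\frac{3S}\epsilon\Big)^{c_m}. \tag{9}$$

The constant $c_m$ depends only on $m$, the channel and the cost.

*Proof.* See Appendix A. ∎

### B. Converse for Theorem III.1

Suppose that $\alpha>0$ and that the loss is below $\kappa^{-1-\alpha}$ along a sequence $\kappa\to\infty$. It suffices to show that $r\ge2+\alpha$.

**Step 1: The matrix $T_\ell$.** Let $\mathcal C_\ell=[C^{\ell-1}G,\dots,G]$. If $\nu=T_\ell y$, then $x_{i+1}=(C+G\Gamma)x_i+G\nu_i$ and $x_\ell=\mathcal C_\ell y$. Stability of $C+G\Gamma$ gives

$$\|T_\ell^{-1}\|\le c,\qquad \|\mathcal C_\ell T_\ell^{-1}\|\le c. \tag{10}$$

With controllability, this yields $\sigma_j(T_\ell)\ge\sigma_j(\mathcal C_\ell)/c\ge\sigma_j(C^{\ell-d})/c$ for $j\le d$. Weyl's inequality gives $\pi_u(C^n)\ge e^{nh}$, and $\sigma_u(C^n)$ grows exponentially. Fix a sufficiently large constant $\mu>2u$ and take $\ell=\lceil\mu L\rceil$. Then

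$$\pi_u(T_\ell)\ge\lambda^\mu/c,\qquad \sigma_u(T_\ell)\ge\lambda^2. \tag{11}$$

**Step 2: An upper bound from the feedback rate.** Take the window of Lemma IV.1 with $\Delta'=\kappa^{-1-\alpha}$. By (5), $2\mathcal D(K)$ is the sum of $x-1-\log x$ over the eigenvalues $x$ of $\Sigma^{-1}(I+K)$. Hence $\operatorname{tr}K_i=O(\kappa)$ in the window, and Lemma IV.2 applies with

$$S=\lambda^{1+o(1)},\qquad \epsilon=\lambda^{-\alpha+o(1)},\qquad \mathsf N\le\lambda^{r\mu+o(1)}.$$

Fix a constant $m_0$. Apply the lemma with $\eta=\ell^{-2}$ to all subwindows and all $m\le m_0$, so that $\Theta=\lambda^{o(1)}$. By the union bound, all its conclusions hold on some realization, which is now fixed. Put

$$\Psi=T_\ell^{-1}\Xi=I-T_\ell^{-1}\Phi,\qquad\text{so that}\qquad \|\Phi\|,\ \|\Psi\|\le\lambda^{1+o(1)}. \tag{12}$$

By (8) and (11), $\sigma_j(\Xi)\ge\sigma_j(T_\ell)/2$ for $j\le u$. By (10), $\sigma_j(\Xi)\ge\sigma_j(\Psi)/c$ for all $j$. Thus $\pi_m(\Xi)\ge\lambda^{\mu-u-o(1)}\pi_m(\Psi)$ for $u\le m\le m_0$, and (9) gives

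$$\pi_m(\Psi)\le\lambda^{(r-1)\mu+u-\alpha m+o(1)},\qquad u\le m\le m_0. \tag{13}$$

**Step 3: A lower bound from causality.** The matrix $I-\Psi=T_\ell^{-1}\Phi$ has determinant one. The product of its $u$ smallest singular values is at most $\|\Phi\|^u/\pi_u(T_\ell)$. The product of the others is therefore at least $\lambda^{\mu-u-o(1)}$. Consequently

$$\prod_j\big(1+\sigma_j(\Psi)\big)\ge\lambda^{\mu-u-o(1)}. \tag{14}$$

Choose $m_0\ge u$ with $\alpha m_0/2>(r-1)\mu+u$. By (13), $\sigma_{m_0}(\Psi)\le\lambda^{-\alpha/2}$. Since $\Psi$ has $O(\log\lambda)$ singular values, the factors in (14) with $j\ge m_0$ have product $1+o(1)$.

Let $m<m_0$ be the number of singular values of $\Psi$ that exceed one. Then (14) gives $\pi_m(\Psi)\ge\lambda^{\mu-u-o(1)}$. By (12), $m\ge\mu-u-o(1)$, and in particular $m\ge u$. Substitution in (13) yields

$$(1+\alpha)(\mu-u)\le(r-1)\mu+u .$$

Letting $\mu\to\infty$ proves $r\ge2+\alpha$. ∎

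### C. Converse for Theorem III.2

Under the same supposition for $\Delta_q$, it suffices to show that $r\ge2+2\alpha$. Repeat Steps 1 and 2, with $u=1$, and number the times in the window $0,\dots,\ell-1$. Section IV-B already shows that $\delta_0=\alpha/(r-1)<1$.

Apply (9) with $m=1$ to the subwindow $\{j,\dots,i\}$. This gives $|\Xi_{ij}|\le q^{i-j}\lambda^{-\alpha+o(1)}$. The same bound holds for $\Psi_{ij}$, because $T_\ell^{-1}$ is bounded and lower triangular. The strictly lower triangular matrix $\Omega_{ij}=C^{j-i}\Psi_{ij}$ therefore satisfies

$$|\Omega_{ij}|\le\lambda^{o(1)}\min\big\{\lambda^{(r-1)x-\alpha},\ \lambda^{1-x}\big\},\qquad x=(i-j)/L, \tag{15}$$

where the second bound comes from (12).

By (10) and (12), $\|\mathcal C_\ell(I-\Psi)\|\le\lambda^{1+o(1)}$. The $j$th entry of this row vector is $C^{\ell-1-j}(1-\sum_i\Omega_{ij})$. Hence every column $j\le\ell-2L$ of $\Omega$ sums to $1+o(1)$. Let $i(j)$ be the row of an entry of largest modulus in that column. The modulus is at least $1/(2\ell)$, so (15) forces

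$$\delta_0-o(1)\le\frac{i(j)-j}{L}\le1+o(1).$$

Fix $0<\delta<\delta_0$. Starting from $j_1=0$, set

$$i_a=i(j_a),\qquad j_{a+1}=i_a-\lfloor\delta L\rfloor,$$

and stop at the first $m$ with $j_{m+1}>\ell-2L$. Each increment $j_{a+1}-j_a$ lies between $(\delta_0-\delta-o(1))L$ and $(1-\delta+o(1))L$. Thus $m$ is bounded by a constant, which is taken as $m_0$, and $m\ge(\mu-2)/(1-\delta)-o(1)$.

Consider the $m\times m$ matrix with entries $\Omega_{i_aj_b}/\Omega_{i_bj_b}$. Its diagonal entries are one, and all its entries have modulus at most one. For $b>a$ one has $i_a-j_b\le\delta L$, so by (15) the entries above the diagonal tend to zero. Its determinant is therefore $1+o(1)$. Undoing the scaling gives

$$\pi_m(\Psi)\ge\big|\det(\Psi_{i_aj_b})\big|\ge\lambda^{-o(1)}|C|^{\sum_a(i_a-j_a)}\ge\lambda^{\mu-2+\delta m-o(1)}.$$

Comparison with (13) yields

$$(r-2)\mu+3\ge\frac{(\alpha+\delta)(\mu-2)}{1-\delta}.$$

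Let $\mu\to\infty$ and then $\delta\to\delta_0$. The result is $r-2\ge\alpha+(r-1)\delta_0=2\alpha$. ∎

### D. Converse for Theorem III.3

Suppose $\Delta(\kappa,R_f)<e^{-2aR_f}$ along a sequence $R_f\to\infty$, for some $a>\ell_0$. Apply Lemma IV.1 with $\ell=\ell_0+1$. In the resulting windows,

$$K_i\to K^*,\qquad \epsilon=e^{-(a-o(1))R_f},\qquad \mathsf N\le e^{\ell_0R_f+1}.$$

Lemma IV.2, with $m=1$ and $\eta=1/R_f$, shows that $\Xi\to0$ in probability. By the Jensen and Hölder inequalities, the entries $\mathbf E[Z_iV_j\mid Y^{i-1}]$ of $\Phi$ are bounded in $L^{3/2}$. Hence $\mathbf E\Phi\to T_\ell$.

The innovations $\nu_i=Z_i+V_i$ are orthogonal, with variances $1+K_i$. Over the window, $\mathbf E\Phi=\mathbf E[\nu V^T]$ and $\mathbf E[VV^T]=I$. Cauchy–Schwarz gives $\|\mathbf E\Phi\|^2\le\max_i(1+K_i)$. In the limit, $\|T_{\ell_0+1}\|^2\le\Sigma=e^{2\mathsf C(\kappa)}$, contrary to the hypothesis.

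The last claim of the theorem follows because $\Delta$ is nonincreasing in $R_f$. ∎

## V. Direct Parts

### A. Block Strategies

Fix a design power $\kappa$, with its matrix $\Sigma$. A *block* of $n_0$ steps is divided into *frames* of $k$ steps. The first $k_0$ steps of the block form a start-up period. For a sufficiently large constant $c_0$, the parameters are required to satisfy

$$k\ge c_0(k_0+1),\qquad \omega\ge\sqrt k,\qquad 0<\epsilon\le\|\Sigma\|^{1/2},\qquad \rho=c_0\,\omega\|\Sigma\|^{1/2}.$$

**Definition V.1 (Block strategy).** A block strategy starts from an arbitrary state $X_0$ known to the receiver. It consists of the following.

(S1) Vectors $\tilde X_i$ such that $X_i-\tilde X_i$ is a linear function of $Y^{i-1}$. The unit lower triangular matrix $\Phi$ defined by $(\Phi Y)_i=Y_i-\Gamma(X_i-\tilde X_i)$ must satisfy $\Phi\Phi^T\preceq I\otimes\Sigma$.

(S2) Functions $\hat X_i$ of $(X_0,Y^{i-1})$ with $|\Gamma(\hat X_i-\tilde X_i)|\le\epsilon$ for $i\ge k_0$. For $i<k_0$, $\tilde X_i=X_i$ and $\hat X_i=0$.

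(S3) Feedback maps with $k$-periodic alphabets. From the feedback and its own past inputs, the encoder must recover $\hat X_i$ whenever $|V_j|\le\omega$ for all $j<i$ and $|X_j|\le\rho$ at all frame starts $j\le i$.

The encoder sends

$$A=U+\Phi^{-1}(\Gamma\hat X),\qquad U\sim N\big(0,\ \Phi^{-1}(I\otimes\Sigma)\Phi^{-T}-I\big),$$

where $U$ is a codeword. This rule is causal, and the covariance is positive semidefinite by (S1). The sequence $\nu=\Phi(U+V)$ is i.i.d. $N(0,\Sigma)$. As long as the encoder recovers $\hat X$,

$$Y_i=\Gamma X_i+\nu_i+\Gamma(\hat X_i-\tilde X_i). \tag{16}$$

Apart from the last term, this is the optimal output process of [1].

**Lemma V.1 (From block strategies to codes).** Given a block strategy, put

$$\eta=e^{ck}\rho^2\big(n_0e^{-\omega^2/(4k)}+1/n_0\big).$$

With one extra feedback bit at each frame start, the rate $\mathsf C(\kappa)-\sqrt\eta$ is achievable at power $\kappa+c\epsilon^2+\eta$.

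*Proof.* See Appendix B. ∎

At high power, take

$$k=\lceil\log^2\kappa\rceil,\qquad \omega=\log^3\kappa,\qquad n_0=k\lceil e^{\log^3\kappa}\rceil .$$

Then $\rho=\lambda^{1+o(1)}$, any $k_0=O(\log\kappa)$ is allowed, and $\eta$ decays faster than every power of $\kappa$. By (5), the matrix inequality in (S1) holds whenever $\|\Phi\|=o(\lambda)$.

Suppose block strategies exist with $\epsilon=\lambda^{-\alpha+o(1)}$, where $\alpha>-1$. Given a power budget $\kappa$, use the design power $\kappa-\kappa^{-\alpha'}$ with $-1<\alpha'<\alpha$. Since $\mathsf C'(\kappa)=O(1/\kappa)$ and $\alpha'$ is arbitrary,

$$\text{the capacity loss is at most }\kappa^{-1-\alpha+o(1)}. \tag{17}$$

### B. Direct Part of Theorem III.1

Split $\mathbb R^d$ into $C$-invariant subspaces, with spectral projections $\Pi_a$. The index $a=0$ collects the eigenvalues in the closed unit disc, and $h_0=0$. Each $a\ge1$ collects the $d_a$ eigenvalues of one modulus $e^{h_a}>1$. Then $\sum_{a\ge1}d_ah_a=h$ and $\|C^j\Pi_a\|\le c(1+j)^de^{jh_a}$.

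Fix $0<\beta<1$ and $-\beta<\alpha<\beta(r-2)$, and let $k_0=0$. Every component is sampled at each frame start. Component $a\ge1$ is then sampled every $\tau_a=\lfloor\beta\log\lambda/h_a\rfloor$ steps within the frame. If $t_a\le i$ is the latest sampling time of component $a$, set

$$\tilde X_i=\sum_aC^{i-t_a}\Pi_aX_{t_a}.$$

Define $\hat X_i$ by the same formula, with each sample rounded to a grid of mesh $\lambda^{-\alpha-\beta}$ in a fixed basis. The matrix $\Phi$ is block diagonal over frames, and

$$\|\Phi\|\le\lambda^{\beta+o(1)},\qquad \epsilon=\lambda^{-\alpha+o(1)}.$$

It remains to arrange (S3). At a frame start, the rounded state is sent in full, using $O(\log\kappa)=o(k)$ nats. At any other sampling time, the encoder predicts $\Pi_aX$ from the preceding sample and its own inputs, with error at most $\lambda^{\beta+o(1)}$. It therefore suffices to send each grid coordinate modulo an integer of size $\lambda^{2\beta+\alpha+o(1)}$. Including the extra bit, the feedback rate is at most

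$$\sum_{a\ge1}\frac{d_a(2\beta+\alpha)\log\lambda}{\tau_a}+o(1)=h\Big(2+\frac\alpha\beta\Big)+o(1)<R_f .$$

Now apply (17). If $r>2$, let $\beta\to1$ and $\alpha\to r-2$. If $1<r\le2$, let $\beta\to0$, so that $\alpha\to0$. ∎

### C. Direct Part of Theorem III.2

The first symbol of each frame is reserved for the extra bit. Two operations are used. Their error bounds hold under the conditions of (S3).

*Refinement.* Suppose the encoder knows $X_t$ to within a preassigned radius $b$. Let $q^j$ be the least integer power of $q$ that is at least $4b$. The receiver sends the base-$q$ digits of $X_t\bmod q^j$, most significant first. After $n'\ge2$ digits, the encoder knows $\lfloor q^{n'-j}X_t\rfloor$ modulo $q^{n'}$. There are at most $q^{n'}/2+2\le q^{n'}$ consecutive candidates, so it knows this integer exactly.

A stretch of $n\ge3$ steps, with $n=O(\log\kappa)$, contains at most one reserved symbol. It thus determines $X_t$ to within $cbq^{-n}$, and $X_{t+n}$ to within

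$$c|C|^n(bq^{-n}+\omega). \tag{18}$$

*Catching up.* Divide a stretch of $n=\Theta(\log\kappa)$ steps into pieces of length $\Theta(\sqrt{\log\kappa})$. In each piece, refine the state at the start of that piece. Iterating (18) changes the radius for the current state from $b$ to

$$\lambda^{o(1)}\big(1+b(|C|/q)^n\big), \tag{19}$$

where the factor $\lambda^{o(1)}$ does not depend on $b$.

*The schedule.* Fix $0<\beta<1$ and put

$$\tau=\lfloor\beta L/2\rfloor,\qquad \tau_1=\Big\lceil\frac{r\tau}{r-1}\Big\rceil,\qquad \tau_2=\max\{2\tau-\tau_1,\,2\}.$$

First catch up for $t_0=\lceil2L/(r-1)\rceil$ steps. By (19), this reduces the radius from $\rho$ to $\lambda^{o(1)}$. The sampling times are $t_0,\ t_0+\tau_1,\ t_0+2\tau_1,\dots$. Each sample is refined for $\tau$ steps, and the remaining $\tau_1-\tau$ steps are spent catching up.

Since $|C|^\tau(|C|/q)^{\tau_1-\tau}\le1$, one period maps the radius $b$ to at most $\lambda^{o(1)}(1+bq^{-\tau})$. The factor $q^{-\tau}$ decays as a power of $\lambda$. Hence a single radius $b_0=\lambda^{o(1)}$ is valid at all sampling times.

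Let $k_0=t_0+\tau_2$. For $i\ge k_0$, let $t$ be the latest sampling time with $t\le i-\tau_2$. Its age $a=i-t$ lies in $[\tau_2,\tau_1+\tau_2)$. Set $\tilde X_i=C^aX_t$. Obtain $\hat X_i$ by truncating $X_t$ after the last digit delivered so far. Then

$$|\hat X_i-\tilde X_i|\le\lambda^{o(1)}|C|^aq^{-\min\{a,\tau\}},\qquad \|\Phi\|\le c|C|^{\tau_1+\tau_2}.$$

The second bound follows by summing the entries of $\Phi$ along rows and columns.

If $r>2$, then $\tau_1+\tau_2=2\tau$ and $\tau_2=\tau(r-2)/(r-1)+O(1)$. The error bound is largest at the two ends of the range of ages, and at both it equals $\lambda^{o(1)}e^{-(r-2)h\tau}$. Therefore $\|\Phi\|\le c\lambda^\beta$ and $\epsilon=\lambda^{-\beta(r-2)/2+o(1)}$. Letting $\beta\to1$ in (17) gives the exponent $r/2$.

If $1<r\le2$, both $\|\Phi\|$ and $\epsilon$ are at most $\lambda^{O(\beta)+o(1)}$. Letting $\beta\to0$ gives the exponent $1$. ∎

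### D. Direct Part of Theorem III.3

Fix $0<a'<a<\ell_0$ and take the design power $\kappa-e^{-2a'R_f}$. Use the strategy of Section V-B with sampling period $\ell_0$ and mesh $e^{-aR_f}$. Let $k\ge c_0$ be a fixed multiple of $\ell_0$, and take $\omega=R_f^2$ and $n_0=k\lceil e^{R_f^2}\rceil$.

Here $\Phi=I\otimes T_{\ell_0}$, so (S1) holds for large $R_f$ by hypothesis. Each sample takes $aR_f+O(\log R_f)$ nats, so the feedback rate is eventually below $R_f$. Moreover, $\epsilon=O(e^{-aR_f})$ and $\eta=e^{-(1-o(1))R_f^2}$. Lemma V.1 gives $\Delta(\kappa,R_f)=O(e^{-2a'R_f})$. Let $a'\to\ell_0$. ∎

## VI. Conclusion

Under Assumption II.1, two feedback rates govern an unstable channel at high power. Any average rate above $h$ makes the capacity loss vanish, and the exponent of the loss exceeds one exactly when the rate exceeds $2h$. For scalar channels, a fixed alphabet keeps this threshold and halves the excess exponent. Non-invertible input matrices, fixed alphabets for MIMO channels, and the transition powers in Theorem III.3 are not treated here.

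## Appendix

### A. Proof of Lemma IV.2

The proof uses Bézout's bound [14, Sec. 11.5]: a polynomial map $\mathbb R^m\to\mathbb R^m$ of degree at most $n$ takes any given value at no more than $n^m$ points with nonsingular Jacobian.

**Step 1: A sublevel estimate.** Let $\psi:\mathbb R^m\to\mathbb R^m$ be smooth, and let $0<\varrho\le1$, $B\ge1$ and $\theta\ge1$. Suppose that at every point $v$ of a measurable set $\mathcal S$:

- $|\psi(v)|\le1$ and $|\det\nabla\psi(v)|\ge\theta$;
- $\psi$ extends holomorphically, with norm at most $B$, to the complex ball of radius $\varrho$ about $v$.

Then

$$\int_{\mathcal S}\phi\le\frac{c_m}\theta\Big(\frac1\varrho\log\frac{2B}\varrho\Big)^m. \tag{20}$$

To prove this, tile $\mathbb R^m$ by cubes of diameter $\varrho/4$. In a cube that meets $\mathcal S$, let $\psi_n$ be the Taylor polynomial of degree $n$ at a point of $\mathcal S$. On the cube, Cauchy's estimates give

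$$|\psi-\psi_n|\le B2^{-n},\qquad \|\nabla\psi-\nabla\psi_n\|\le4B2^{-n}/\varrho,\qquad \|\nabla\psi\|\le2B/\varrho .$$

Take $n=\lceil\log_2(2m(6B/\varrho)^m)\rceil$. On the part of $\mathcal S$ in the cube, $|\psi_n|\le2$ and $|\det\nabla\psi_n|\ge\theta/2$. By the area formula and Bézout's bound, this part has volume at most $2(4n)^m/\theta$. The suprema of $\phi$ over the cubes sum to at most $c_m\varrho^{-m}$. This proves (20).

**Step 2: Analytic continuation.** Let $N=p\ell$, let $V_{<i}$ be the noise in the window before time $i$, and put

$$J_i=\mathbf E\big[e^{2|V_{<i}|/\sqrt N}\,\big|\,Y^{i-1}\big].$$

The inequality $2x\le4+x^2/4$ gives $\mathbf EJ_i\le\sqrt2\,e^4<81$. By Markov's inequality, there is an event $\mathcal E$ of probability at least $1-3\eta^2$ on which

$$\sum_{\mathcal I}J_i\le\frac{81\ell}{\eta^2},\qquad \sum_{\mathcal I}\mathbf E\big[|Z_i|^2\mid Y^{i-1}\big]\le\frac{S^2}{\eta^2},\qquad \sum_{\mathcal I}|e_i|^2\le\frac{\epsilon^2}{\eta^2}.$$

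Put $\varrho=\eta/(18\ell\sqrt p)$. For complex $z$ with $|z|\le\varrho$, convexity gives $|e^{-\chi_i}-1|\le\varrho\sqrt N\,e^{|V_{<i}|/\sqrt N}$. On $\mathcal E$, the conditional $L^2$ norm of $e^{-\chi_i}-1$ is therefore at most $1/2$. The denominator in (7) then has modulus at least $1/2$.

By Cauchy–Schwarz, the increments (7), stacked over the window, are holomorphic on this ball and bounded by $S/\eta$. Cauchy's estimate gives $\|\Phi-I\|\le S/(\eta\varrho)$, which is the first claim in (9).

**Step 3: Counting.** Fix a set $\mathcal R$ of $m$ rows and a set $\mathcal J$ of $m$ columns of $\Xi$. Condition on $W$, on $Y^{t-1}$, and on the noise coordinates of the window outside $\mathcal J$. The remaining coordinates $v\in\mathbb R^m$ are standard Gaussian.

For each of the $\mathsf N$ continuations $f$ of $F^t$, let $\psi_f(v)$ consist of the $\mathcal R$-coordinates of $(\eta/\epsilon)\,e(y;f)$, where $y_j=g_j(W,f^j)+V_j$ in the window. On $\mathcal E\cap\{F=f\}$, one has $y=Y$, $|\psi_f|\le1$ and $\nabla\psi_f=(\eta/\epsilon)\Xi_{\mathcal R\mathcal J}$. Step 2 supplies the holomorphic extension, with

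$$B=(1+S+\|T_\ell-I\|)/\epsilon,\qquad \log B\le c\ell\log(3S/\epsilon).$$

Summing (20) over $f$ and removing the conditioning gives

$$\mathbf P\Big(\mathcal E,\ |\det\Xi_{\mathcal R\mathcal J}|\ge\theta(\epsilon/\eta)^m\Big)\le\frac{c_m\mathsf N}\theta\Big(\frac1\varrho\log\frac{2B}\varrho\Big)^m.$$

Choose $\theta$ so that the right side equals $\eta^2N^{-2m}$, and take a union bound over $(\mathcal R,\mathcal J)$. Since $\pi_m(\Xi)$ is at most $N^m$ times the largest modulus of an $m\times m$ minor, the second claim follows. ∎

### B. Proof of Lemma V.1

**Step 1: Bounded noise.** Suppose that $|X_0|\le\rho$, and that $|V_i|\le\omega$ and $|\Sigma^{-1/2}\nu_i|\le\omega$ throughout the block. While (16) holds, $Y_i=\nu_i$ for $i<k_0$, so $|X_{k_0}|\le e^{c(k_0+1)}\rho$. From then on, the state follows the stable matrix $C+G\Gamma$, driven by terms of norm at most $2\rho/c_0$.

For large $c_0$, induction on $i$ using (S3) shows that the encoder recovers every $\hat X_i$ and that

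$$|X_i|\le\rho/2\quad(i\ge k),\qquad |X_i|,\,|A_i|\le e^{c_1k}\rho\quad(\text{all }i), \tag{21}$$

for a constant $c_1$. The argument applies equally to any initial part of the block.

**Step 2: The code.** Draw $U$ independently for every message and every block. Number the frames consecutively across blocks, and put $\xi_j=|X_{jk}|/\rho$.

Both terminals keep a scale $\zeta_j$, with $\zeta_0=1$. The extra bit reports whether $\xi_{j+1}\le\zeta_j/2$. If so, $\zeta_{j+1}=\max\{1,\zeta_j/2\}$. Otherwise $\zeta_{j+1}=2g^2\zeta_j$, with $g$ as in (22) below. Note that $\zeta_j=1$ implies $\xi_j\le1$.

In each block, the strategy runs until the first frame with $\zeta_j>1$. That frame and every later frame of the block runs the first frame of the strategy afresh, with $U=0$ and all signals scaled by $\zeta_j$. Any input of norm greater than $e^{c_1k}\rho\zeta_j$ is replaced by zero.

For each block, form $\nu=\Phi(U+V)$ from the true codeword and put

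$$w=\frac{\sqrt k}{\omega}\max_i\max\big\{|V_i|,\ |\Sigma^{-1/2}\nu_i|\big\}.$$

These variables are i.i.d. across blocks, and $\mathbf E[w^4;\,w>1]\le c\,n_0e^{-\omega^2/(4k)}$. For a suitable $g=e^{ck}$, clipping ensures that throughout frame $j$, including its final state,

$$|X_i|,\,|A_i|\le g\rho\max\{\xi_j,\zeta_j,w\}. \tag{22}$$

Step 1 also gives

$$\xi_j\le\zeta_j\ \text{ and }\ w\le\zeta_j\quad\Longrightarrow\quad\xi_{j+1}\le\zeta_j/2. \tag{23}$$

For a restarted frame, this uses the bound $|\Sigma^{-1/2}(\Phi V)_i|\le\sqrt k\max_l|V_l|$, which follows from (S1).

**Step 3: Stability.** Let $\Lambda_j=\zeta_j$ if $\xi_j\le\zeta_j$, and $\Lambda_j=4g^2\xi_j^2/\zeta_j$ otherwise. Then $\Lambda_j\ge\max\{\xi_j,\zeta_j\}$.

If $\xi_{j+1}\le\zeta_j/2$, then $\Lambda_{j+1}=\max\{1,\zeta_j/2\}$. Otherwise (23) shows that $b=\max\{\xi_j,w\}$ exceeds $\zeta_j$, and (22) gives $\Lambda_{j+1}\le2g^2b^2/\zeta_j$. In both cases,

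$$\Lambda_{j+1}\le\max\big\{1,\ \Lambda_j/2,\ 2g^2w^2\mathbf 1_{\{w>1\}}\big\}. \tag{24}$$

By induction, $\mathbf E[\Lambda_j^2;\,\Lambda_j>1]\le6g^4\,\mathbf E[w^4;\,w>1]$ for all $j$. In particular, $\sup_i\mathbf E|X_i|^2<\infty$.

Call a block *good* if it starts with $\Lambda_j=1$ and has $w\le1$. The strategy runs without error through a good block. Put $\eta_0=e^{ck}n_0e^{-\omega^2/(4k)}$, with $c$ large enough. Each block is bad with probability at most $\eta_0$.

By (24), every bad block is caused by a block with $w>1$, and such a block causes at most $2+\log_2(2g^2w^2)$ bad blocks. By the strong law of large numbers, the upper limiting fraction of bad blocks is almost surely at most $\eta_0$.

**Step 4: Cost.** In a good block the system coincides with the ideal system (16), in which the encoder is handed $\hat X_i$. In the ideal system,

$$A_i-\Gamma X_i=(\nu_i-V_i)+\Gamma(\hat X_i-\tilde X_i).$$

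The last term is a function of $(X_0,\nu^{i-1})$. The first is independent of $(X_0,\nu^{i-1})$, with mean zero and covariance $\Sigma-I=K^*$. Hence, for $i\ge k_0$,

$$\mathbf E\big[|A_i-\Gamma X_i|_H^2;\ \text{good}\big]\le\operatorname{tr}HK^*+\|H\|\epsilon^2 .$$

By (21), the start-up steps of good blocks add at most $e^{ck}\rho^2/n_0$ per channel use. By (22) and Step 3, bad blocks add at most $e^{ck}\rho^2\eta_0$. Identity (3) now gives the stated power.

**Step 5: Decoding.** In each block the receiver computes $Y'=Y-\Phi^{-1}(\Gamma\hat X)$, which equals $U+V$ if the block is good. Let $\imath(u,y')$ be the information density of the pair $(U,U+V)$. Since $\det\Phi=1$,

$$\imath(U,U+V)=n_0\mathsf C(\kappa)+\tfrac12\sum_i\big(|\Sigma^{-1/2}\nu_i|^2-|V_i|^2\big).$$

This has mean $n_0\mathsf C(\kappa)$ and $L^2$ norm at most $cn_0\rho$.

Over $J$ blocks, score each message by the sum of $\max\{\imath(U,Y'),0\}$ along its codewords, and decode to the highest score. A wrong codeword is independent of the outputs, so its score exceeds $\gamma$ with probability at most $2^Je^{-\gamma}$. By Step 3, Cauchy–Schwarz and the law of large numbers, the true score is at least

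$$Jn_0\big(\mathsf C(\kappa)-c\rho\sqrt{\eta_0}-o(1)\big)$$

with probability tending to one. Every rate below $\mathsf C(\kappa)-c\rho\sqrt{\eta_0}-(\log2)/n_0$ thus has vanishing mean error probability $P_e$. This includes $\mathsf C(\kappa)-\sqrt\eta$ if the constant in $\eta$ is large enough. The decoder ignores an incomplete last block.

Finally, let $t_n\to\infty$ sufficiently slowly. Choose a codebook for which the average cost plus $t_n(P_e+\mathbf E|X_n|^2/n)$ does not exceed its mean over codebooks. The resulting codes satisfy Definition II.1. ∎
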